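# The Exact Minimax Risk of Reduced-Rank Multi-Task Regression via Random Matrix Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $q$ regression tasks that share $n$ observations of $d$ features, where $n,d,q$ grow proportionally and $n>d$. When the coefficient matrix has rank at most $r$, we prove that the minimax excess test risk, in units of the noise variance, is

$$\frac{rd}{n-d-1}+\frac{r(q-r)}{n-r-1}+o(n).$$

One polynomial-time estimator attains this value for every $r$. It knows neither the rank, the feature covariance, nor the noise level, and the signal may be arbitrarily large. The estimator multiplies the single-task predictions by a data-driven mixing matrix. For every limiting spectrum of the signal, we also compute its risk explicitly and show that no other spectral mixing does better. With Gaussian features, no affine-equivariant estimator does better. Classical reduced-rank regression misses the minimax value by a constant factor.

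## 1 Introduction

Related tasks should need fewer samples when they are learned together. Ilbert et al. [1] quantify this for a multi-task ridge estimator, whose risk they compute by random matrix theory in order to tune it. Their linear estimator treats the $q$ coordinates of a response separately. Their forecasting experiments take $q$ comparable to $d$ and add a learned square matrix that mixes all the predictions, with its regularization chosen by an oracle.

This raises three questions. What is the best mixing? Can it be found without an oracle? Could a different kind of method do better? We answer them for linear tasks with a common design.

**Our Method.** We observe $n$ independent pairs with

$$\mathbf y_i=W^\top\mathbf x_i+\sigma\boldsymbol\epsilon_i,\qquad \boldsymbol\epsilon_i\sim\mathcal N(0,I_q),\qquad W\in\mathbb R^{d\times q}.$$

Each column of $W$ is a task. The tasks share an $r$-dimensional representation when $\operatorname{rank}W\le r$. We fit every task by least squares, then shrink the predictions along the eigenvectors of their sample covariance. The shrinkage minimizes an estimate of the test risk that is consistent uniformly in $W$.

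**Contributions and Main Results.**

1. We find the smallest test risk of any spectral mixing, as an explicit functional of the observed spectrum, and we attain it from the data (Theorem 1).
2. We determine the minimax risk over all estimators for rank $r$ proportional to $n$, including its constant, and attain it adaptively (Theorem 2).
3. We link these results through a sharp inequality for information-plus-noise matrices. It shows that infinitely strong signals are the hardest ones of a given rank (Theorem 3).

**Applications.** In multivariate forecasting, the tasks are the pairs (channel, horizon) and the features are the look-back window. Our results then give the optimal spectral mixing layer on top of least-squares forecasts. As in [1], the theory assumes independent samples.

## 2 Related Work

**Bounds for Shared Representations.** Reduced-rank regression goes back to Anderson [2] and Izenman [3]. Low-rank estimation has minimax rate $r(d+q)/n$, with upper and lower bounds that differ by constants [4, 5, 6]. Sharp rates for estimating a shared subspace are given in [7]. For unconstrained regression the minimax risk is known exactly [8]. We are not aware of an earlier sharp constant under a rank constraint in the proportional regime.

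Our lower bound sends the signal to infinity, as Donoho and Gavish [9] do for matrix denoising. Romanov and Gavish [10] conjectured that the denoising bound is asymptotically tight. The upper bound in Theorem 2 is the corresponding statement for regression with a random design.

**Shrinkage of Multivariate Regression.** Mixing least-squares predictions is the "Curds and Whey" idea of Breiman and Friedman [11], with roots in [12, 13]. A recent empirical Bayes version is [14]. Data-driven optimal filters of the *feature* covariance are studied in [15].

**Random Matrix Theory in Multi-Task Learning.** Precise risks of particular multi-task estimators appear in [1, 16]. We follow Ledoit and Péché [17] in reading an oracle shrinker from the boundary values of a Stieltjes transform. Related results cover rectangular denoising [18] and cross-covariance cleaning [19].

Bayes risks for extensive-rank matrix sensing are obtained in [20, 21], for a known prior and independent sensing matrices. They do not cover a design shared by all outputs. Our regularity lemma adapts the subordination arguments of [22, 23].

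## 3 Framework

**Notation.** The matrices $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times q}$ hold the samples as rows. The Stieltjes transform of a measure $\mu$ is $\int(z-\lambda)^{-1}d\mu(\lambda)$, and its values at $\lambda>0$ are limits from the upper half-plane $\mathbb H$. All spectral measures are normalized by $1/n$.

### 3.1 Regression Model

Let $\Sigma\succ0$ be the feature covariance. The loss of an estimator is

$$L(\hat W)=\sigma^{-2}\|\Sigma^{1/2}(\hat W-W)\|_F^2,$$

so its test error is $\sigma^2(q+L)$. Set

$$\hat B=(X^\top X)^{-1}X^\top Y,\qquad \Lambda=\frac{\hat B^\top X^\top X\hat B}{n\sigma^2}=\sum_{j=1}^q\lambda_jv_jv_j^\top,\qquad \tilde\mu_n=\frac1n\sum_{j=1}^q\delta_{\lambda_j}.$$

A *mixing rule* is an estimator $\hat W=\hat B\sum_j\phi_jv_jv_j^\top$. The weights $\phi_j$ may depend on $X$, on all the eigenvalues, on independent randomness, and on the true parameters. Least squares and reduced-rank regression are examples.

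An estimator is *affine-equivariant* if $\hat W(XP,YO)=P^{-1}\hat W(X,Y)O$ for all invertible $P$ and orthogonal $O$.

### 3.2 Assumptions

**Assumption 1 (Concentrated features).** The features are i.i.d. and independent of the noise, with $\mathbf x_i=\Sigma^{1/2}\xi_i$ and $\xi_i$ centered and isotropic. For a constant $C$ independent of $n$, every $1$-Lipschitz $F$ satisfies

$$\mathbb P(|F(\xi_i)-\mathbb EF(\xi_i)|\ge s)\le Ce^{-s^2/C}.$$

Moreover, $\limsup_n\mathbb E\|(n^{-1}\sum_{i<n}\xi_i\xi_i^\top)^{-1}\|^p<\infty$ for every $p$.

The concentration hypothesis is that of [1]. The moment condition keeps the risk of least squares finite. Gaussian features satisfy both under the next assumption.

**Assumption 2 (Proportional growth).** $d/n\to c\in(0,1)$ and $q/n\to\gamma\in(0,\infty)$.

We write $b=1-c$. Nothing is assumed about the size of $W$, $\sigma$ or $\Sigma$.

## 4 Main Theoretical Results

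### 4.1 Optimal Performances

Let $\tilde\mu$ be a limit of $\tilde\mu_n$, with Stieltjes transform $\tilde g$, and put $g(z)=\tilde g(z)+(c-\gamma)/z$. Define

$$t(\lambda)=\lambda|g(\lambda)|^2\quad(\lambda>0),\qquad t(0)=(\gamma-c)|g(0^-)|.$$

The value $t(0)$ is needed only when $\gamma>c$, in which case $\tilde\mu$ has an atom at zero. The estimator $\hat W_\star$ below is the mixing rule defined in Section 5. It uses only $(X,Y)$.

**Theorem 1 (Optimal test risk).** *Under Assumptions 1 and 2, suppose that $\tilde\mu_n\to\tilde\mu$ weakly in probability. Then*

$$\frac1n\mathbb EL(\hat W_\star)\to\mathcal R:=\int\Big(\frac1{1-c+t(\lambda)}-1\Big)d\tilde\mu(\lambda).\tag{1}$$

*Every sequence of mixing rules satisfies $\liminf n^{-1}\mathbb EL\ge\mathcal R$. With Gaussian features, so does every sequence of affine-equivariant estimators, even if they know $\sigma$ and the singular values of $\Sigma^{1/2}W$.*

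The hypothesis holds, for example, when $W^\top\Sigma W/\sigma^2$ has bounded norm and a limiting spectral distribution [24, 23].

For $0\le r\le\min(d,q)$, define

$$R^*(r)=\frac{rd}{n-d-1}+\frac{r(q-r)}{n-r-1}.$$

**Theorem 2 (Exact minimax risk).** *Under Assumptions 1 and 2:*

*(a) For any known $\Sigma$ and $\sigma$, uniformly in $r$,*

$$\inf_{\hat W}\ \sup_{\operatorname{rank}W\le r}\mathbb EL(\hat W)\ge R^*(r)-o(n),$$

*where the infimum is over all estimators. With Gaussian features the bound holds without the error term, for all $n\ge d+2$.*

*(b) The estimator $\hat W_\star$ satisfies*

$$\sup_{W,\Sigma,\sigma}\big[\mathbb EL(\hat W_\star)-R^*(\operatorname{rank}W)\big]\le o(n).$$

Thus knowing the rank, the covariance and the noise level does not improve the worst case to leading order. Part (b) rests on the following inequality.

**Theorem 3 (Rank inequality).** *Let $f(t)=t/(b+t)$. Under Assumptions 1 and 2, if $\operatorname{rank}(W)/n\to\rho$, every vague limit point $\tilde\mu$ of $\mathbb E\tilde\mu_n$ satisfies*

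$$\int f(t(\lambda))\,d\tilde\mu(\lambda)\ \ge\ (\gamma-\rho)\,f(c-\rho).$$

Equality holds when the nonzero singular values escape to infinity. In that case $\tilde\mu$ is a Marchenko–Pastur law of mass $\gamma-\rho$, on which $t\equiv c-\rho$.

### 4.2 Error Contribution Analysis

**Minimax terms.** The first term of $R^*$ is the cost of $r$ regressions on all $d$ features, which learn the representation. The second is the cost of $q-r$ regressions on $r$ features. The worst-case risk is therefore the same as if the last $q-r$ tasks were handed the representation.

**Optimal mixing.** Appendix C shows that the limiting risk is minimized by the weights $\phi_j=\phi^*(\lambda_j)$, where

$$\phi^*(\lambda)=\Big(1-\operatorname{Re}\big[g(\lambda)+\tilde g(\lambda)\big]\Big)\cdot\frac{1-c}{1-c+t(\lambda)}.\tag{2}$$

The first factor is the optimal denoiser of [18]. The second is the extra shrinkage needed to predict at new inputs. Along an output direction with eigenvalue $\lambda$, the test error falls from $\sigma^2/(1-c)$ to $\sigma^2/(1-c+t(\lambda))$.

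### 4.3 Comparison with Reduced-Rank Regression

The classical estimator keeps the top $r$ eigenvectors of $\Lambda$ with weight one. With Gaussian features and $W=0$, its risk is at least $r(d+q-r)/(n-d-1)$ (Appendix E). This exceeds $R^*(r)$ by

$$r(q-r)\Big(\frac1{n-d-1}-\frac1{n-r-1}\Big),$$

which has order $n$ whenever $0<\rho<\min(c,\gamma)$. For $n=1000$, $d=q=500$ and $r=100$, we have $R^*\approx145$. Reduced-rank regression has worst-case risk above $180$, and least squares has risk about $501$.

## 5 Hyperparameter Optimization in Practice

Let $\hat\sigma^2=\|Y-X\hat B\|_F^2/(q(n-d))$, and let $\hat\Lambda$ be $\Lambda$ with $\hat\sigma$ in place of $\sigma$. Put

$$b_n=1-d/n,\qquad \tilde g_n(z)=n^{-1}\operatorname{tr}(z-\hat\Lambda)^{-1},\qquad g_n(z)=\tilde g_n(z)+\frac{d-q}{nz}.$$

Define two rational functions and their Taylor coefficients at $-1$:

$$\hat a=\frac{g_n}{b_n[b_n+zg_n(1-\tilde g_n)]}=-\sum_{k\ge1}\hat a_k(z+1)^{k-1},\qquad \hat\beta=z\tilde g_n\hat a=-\sum_{k\ge1}\hat\beta_k(z+1)^{k-1}.$$

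With $K=\lceil\sqrt{\log n}\rceil$, let $\hat\theta$ minimize

$$\hat Q(\theta)=\sum_{k,l\le K}\theta_k\theta_l(\hat a_{k+l-1}-\hat a_{k+l})-2\sum_{k\le K}\theta_k\hat\beta_k$$

over $[-K,K]^K$. This quadratic program is convex (Appendix C.2). The estimator is

$$\hat W_\star=\hat B\Big(I-\sum_{k\le K}\hat\theta_k(I+\hat\Lambda)^{-k}\Big).$$

The proof also shows that $qd/(n(n-d))+\hat Q(\hat\theta)$ estimates $L(\hat W_\star)/n$ consistently, uniformly in $W,\Sigma,\sigma$.

## 6 Conclusions and Future Works

For tasks with a common design, the minimax benefit of a shared representation has a closed form. A mixing layer tuned from the training data obtains all of it, and is optimal among mixing rules for each limiting spectrum. Task-specific designs and an unknown anisotropic noise covariance are natural next cases.

## References

[1] R. Ilbert, M. Tiomoko, C. Louart, A. Odonnat, V. Feofanov, T. Palpanas, I. Redko. Analysing multi-task regression via random matrix theory with application to time series forecasting. arXiv:2406.10327.

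[2] T. W. Anderson. Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.*, 1951.

[3] A. J. Izenman. Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.*, 1975.

[4] F. Bunea, Y. She, M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, 2011.

[5] A. Rohde, A. Tsybakov. Estimation of high-dimensional low-rank matrices. *Ann. Statist.*, 2011.

[6] C. Giraud. Low rank multivariate regression. *Electron. J. Stat.*, 2011.

[7] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[8] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.

[9] D. Donoho, M. Gavish. Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.*, 2014.

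[10] E. Romanov, M. Gavish. Near-optimal matrix recovery from random linear measurements. arXiv:1705.09958.

[11] L. Breiman, J. Friedman. Predicting multivariate responses in multiple linear regression. *JRSS B*, 1997.

[12] B. Efron, C. Morris. Empirical Bayes on vector observations. *Biometrika*, 1972.

[13] J. Copas. Regression, prediction and shrinkage. *JRSS B*, 1983.

[14] A. Chakraborty, F. Xue. Empirical Bayes data integration for multi-response regression. arXiv:2602.13538.

[15] T. Lu, G. Goodhill, H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

[16] F. Yang, H. Zhang, S. Wu, C. Ré, W. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. arXiv:2010.11750.

[17] O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011.

[18] E. Troiani, V. Erba, F. Krzakala, A. Maillard, L. Zdeborová. Optimal denoising of rotationally invariant rectangular matrices. *MSML*, 2022.

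[19] F. Benaych-Georges, J.-P. Bouchaud, M. Potters. Optimal cleaning for singular values of cross-covariance matrices. *Ann. Appl. Probab.*, 2023.

[20] V. Erba, E. Troiani, L. Biggio, A. Maillard, L. Zdeborová. Bilinear sequence regression. arXiv:2410.18858.

[21] Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala. Fundamental limits of matrix sensing. arXiv:2503.14121.

[22] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.

[23] R. B. Dozier, J. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices; and Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices. *J. Multivariate Anal.*, 2007.

[24] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica*, 2008.

[25] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.*, 2015.

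[26] P. Bourgade, H.-T. Yau. The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.*, 2017.

# Appendix

**Roadmap.** Appendix A derives deterministic equivalents that are uniform in $W$. Appendix B studies the limiting spectrum. Appendices C, D and E prove Theorems 1, 3 and 2, respectively. Appendix F lists limitations.

Replacing $W$ by $\Sigma^{1/2}W/\sigma$, we assume throughout that $\Sigma=I$ and $\sigma=1$. Set

$$S=X^\top X/n,\qquad M=S^{-1},\qquad \Theta=S^{1/2}W,\qquad U=S^{1/2}\hat B=\Theta+Z.$$

Given $X$, the entries of $Z$ are independent $\mathcal N(0,1/n)$, and $\Lambda=U^\top U$. The norms $\|S\|,\|M\|,\|Z\|$ have bounded moments of all orders. Write $\langle N\rangle=n^{-1}\operatorname{tr}N$.

## A Deterministic Equivalents

In this appendix $c,\gamma,b$ take their finite-$n$ values. Let $R=(z-UU^\top)^{-1}$ and $\tilde R=(z-U^\top U)^{-1}$, and define

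$$g=\langle R\rangle,\qquad \tilde g=\langle\tilde R\rangle,\qquad D=b+zg(1-\tilde g),$$

$$a=\langle MR\rangle,\qquad \beta=\langle Z^\top MRU\rangle,\qquad e=\langle Z^\top MZ\tilde R\rangle.$$

For $z<0$ we have $g,\tilde g<0$ and $D\ge b$. Write $F\approx F'$ if $\|F-F'\|_{L^p}\le C_pn^{-1/2}$ for every fixed $p$ and all large $n$, uniformly in $W$ and in $z\in[-3/2,-1/2]$.

**Lemma 1.** *With $w=z(1-\mathbb Eg)(1-\mathbb E\tilde g)$, we have $g\approx\mathbb Eg$, $\langle M\rangle\approx c/b$, and*

$$\frac g{1-g}\approx\langle(w-\Theta\Theta^\top)^{-1}\rangle,\qquad a\approx\frac g{bD},\qquad\beta\approx z\tilde ga,\qquad e\approx\tilde g\Big(\frac cb+\beta\Big).$$

*Proof.* Changing one observation changes $\Lambda$ by a matrix of bounded rank, and hence $g$ by $O(1/n)$. The bounded differences inequality gives $g\approx\mathbb Eg$.

*The design.* For $u>0$, let $N=W(u+W^\top SW)^{-1}W^\top$. We allow $u=0$ if $W$ has full column rank. Then $0\preceq N\preceq M$. Let $N_i$ be the same matrix with the $i$-th sample removed from $S$, and put $q_i=\xi_i^\top N_i\xi_i/n$.

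The Sherman–Morrison formula gives $\xi_i^\top N\xi_i/n=q_i/(1+q_i)$. Assumption 1 implies the Hanson–Wright inequality [25], so $q_i\approx\langle N_i\rangle$. Also $\langle N_i\rangle\approx\langle N\rangle$, since the difference has rank one. Averaging over $i$ gives

$$(1-\langle SN\rangle)(1+\langle N\rangle)\approx1.\tag{3}$$

The case $W=I$, $u=0$ gives $1+\langle M\rangle\approx1/b$.

*The noise.* The norms $\|R\|,\|\tilde R\|,\|RU\|$ are bounded independently of $U$, and

$$dR=R\,dU\,U^\top R+RU\,dU^\top R,\qquad d(RU)=zR\,dU\tilde R+RU\,dU^\top RU.$$

The formula for $d\tilde R$ is the transposed one. Let $N_1,N_2$ be functions of $X$ whose norms have bounded moments. Gaussian integration by parts in $Z$ gives

$$\langle Z^\top N_1RU\rangle\approx z\tilde g\langle N_1R\rangle,\qquad \langle N_2RZ\rangle\approx g\langle N_2RU\rangle,\qquad e\approx\tilde g(\langle M\rangle+\beta).\tag{4}$$

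The omitted terms are single traces divided by $n^2$, and the fluctuations given $X$ are $O(1/n)$ by the Gaussian Poincaré inequality. This proves the claims for $\beta$ and $e$.

Let $\Gamma=(w-\Theta\Theta^\top)^{-1}$. Both $\|\Gamma\|$ and $\|\Theta^\top\Gamma\|$ are bounded, because $w\le z$. For $N_0\in\{I,M\}$, take $N_1=\Gamma N_0$ and $N_2=\Theta^\top N_1$. From $zR=I+RU(Z+\Theta)^\top$ and (4),

$$z(1-\tilde g)\langle N_1R\rangle\approx\langle N_1\rangle+\langle N_2RU\rangle,\qquad(1-g)\langle N_2RU\rangle\approx\langle\Theta\Theta^\top N_1R\rangle.$$

Eliminating $\langle N_2RU\rangle$ yields $\langle N_0R\rangle\approx(1-g)\langle\Gamma N_0\rangle$. The choice $N_0=I$ is the first displayed claim.

Finally, $w\Gamma=I-S^{1/2}NS^{1/2}$ with $u=-w$. The choice $N_0=I$ gives $1-\langle SN\rangle\approx D$, so $1+\langle N\rangle\approx1/D$ by (3). The choice $N_0=M$ then gives

$$z(1-\tilde g)a\approx\langle M\rangle-\langle N\rangle\approx\frac1b-\frac1D=\frac{zg(1-\tilde g)}{bD}.\qquad\square$$

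## B The Limiting Spectrum

Let $\mu_n$ and $\nu_n$ be the spectral measures of the $\min(d,q)$ largest eigenvalues of $\Lambda$ and $\Theta^\top\Theta$. Pass to a subsequence along which $\mathbb E\mu_n\to\mu$ and $\mathbb E\nu_n\to\nu$ vaguely on $[0,\infty)$. Mass may escape to infinity. By Lemma 1, $\mu_n\to\mu$ vaguely in probability. From now on $g,\tilde g,a,\beta,e,D$ denote the limits.

Put $\delta=|c-\gamma|$, and let $G$ and $G_0$ be the Stieltjes transforms of $\mu$ and $\nu$. Then $(g,\tilde g)=(G,G+\delta/z)$ if $\gamma\ge c$, and $(g,\tilde g)=(G+\delta/z,G)$ otherwise. In both cases, Lemma 1 says that $G$ solves the case $\tau=1$ of

$$\frac{G_\tau}{1-\tau G_\tau}=G_0(w),\qquad w=(1-\tau G_\tau)\big(z(1-\tau G_\tau)-\tau\delta\big),\qquad z<0.\tag{5}$$

Equivalently, with $y=1+\tau G_0(w)=1/(1-\tau G_\tau)$,

$$z=\Phi_\tau(w):=wy^2+\tau\delta y.$$

Let $m$ be the mass of $\nu$. We assume $m>0$, since otherwise $\mu=0$. For every $\tau>0$, equation (5) has a solution that is the Stieltjes transform of a measure $\mu_\tau$ on $[0,\infty)$. This is the information-plus-noise law of [23], rescaled.

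As $z\to-\infty$, any solution has $w/z\to1$, and $\Phi_\tau$ is increasing near $-\infty$. Hence $\mu_\tau$ is unique and has mass $m$. By compactness it is weakly continuous in $\tau\ge0$, with $\mu_0=\nu$.

Along a curve of fixed $w$, we have $\dot z=2zG_\tau+\delta$ and $\dot G_\tau=-G_\tau^2$. Therefore

$$\partial_\tau G_\tau=-\partial_z(zG_\tau^2+\delta G_\tau).\tag{6}$$

**Lemma 2.** *Let $\tau>0$.*

*(i) The measure $\mu_\tau$ is absolutely continuous. If $\delta>0$, then $G_\tau$ is bounded on $\mathbb H$.*

*(ii) If $0<\mu_\tau([0,z_0])<\nu(\{0\})$, then $G_\tau(z)$ extends analytically in $(z,\tau)$ from $\mathbb H$ to a neighborhood of $(z_0,\tau)$, and $\operatorname{Im}G_\tau(z_0)<0$.*

*Proof.* For $z\in\mathbb H$, both factors of $w$ in (5) lie in $\mathbb H$. So $w\notin[0,\infty)$ and (5) continues analytically. Its imaginary part then forces $w\in\mathbb H$. Define

$$A=\int\frac{d\nu(\theta)}{|w-\theta|^2},\qquad B=\int\frac{\theta\,d\nu(\theta)}{|w-\theta|^2},$$

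so that $G_0(w)=A\bar w-B$. Direct calculation gives

$$\operatorname{Im}\Phi_\tau(w)=\operatorname{Im}w\,\big[(1-\tau B)^2-\tau^2A(A|w|^2+\delta)\big].$$

The bracket is positive on the connected set $w(\mathbb H)$, and $B\to0$ as $z\to i\infty$. Hence

$$1-\tau B>\tau\sqrt{A(A|w|^2+\delta)}.\tag{7}$$

In particular,

$$\tau A|w|<1,\qquad \operatorname{Re}y\ge\frac{\tau\delta}{|w|+\sqrt{|w|^2+\delta/A}}.\tag{8}$$

(i) We have $|G_0|^2\le mA$. If $\delta=0$, this and (8) give $|z||G_\tau|^2=|w||G_0|^2\le m/\tau$. If $\delta>0$ and $|y|\le1/2$, then $A\ge1/(4m\tau^2)$ and $|w|\le4m\tau$, so (8) bounds $\operatorname{Re}y$ below. Thus $G_\tau=(1-1/y)/\tau$ is bounded. Both bounds imply absolute continuity.

(ii) Let $\kappa=\nu(\{0\})$. Differentiation verifies that

$$G_\tau\,dz=G_0\,dw+d\big[\tau(wG_0^2+\delta G_0)-\delta\log y\big].$$

Integrating from the negative axis gives

$$-\operatorname{Im}\int_{-1}^zG_\tau\,dz=\int(\pi-\arg(w-\theta))\,d\nu(\theta)-\tau\operatorname{Im}(wG_0^2+\delta G_0)+\delta\arg y.\tag{9}$$

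Let $z\to z_0$ vertically. The left side tends to $\pi\mu_\tau([0,z_0])$. By the bounds in (i), $w$ has a finite limit point $w_*$. Since $A\ge\kappa/|w|^2$, (7) and (8) show that $|w|\ge\tau\kappa$ and that $A,B$ stay bounded.

Suppose that $w_*$ is real. Then $\operatorname{Im}G_0=-A\operatorname{Im}w$ and $\operatorname{Im}(wG_0^2)=(B^2-A^2|w|^2)\operatorname{Im}w$ tend to zero. So does $\delta\arg y$, by (8). The integral on the right of (9) tends to $0$ if $w_*<0$, and has lower limit at least $\pi\kappa$ if $w_*>0$. Both contradict the hypothesis, so $w_*\in\mathbb H$.

Let $A',B'$ be the integrals $A,B$ with $(w-\theta)^2$ in place of $|w-\theta|^2$. Then

$$\Phi_\tau'=(1-\tau B')^2-\tau^2A'(A'w^2+\delta).$$

If $\nu$ charges $(0,\infty)$, then $|A'|<A$ and $|B'|\le B$ at $w_*$, so the limit of (7) gives $\Phi_\tau'(w_*)\ne0$. Otherwise $\Phi_\tau'=1-\tau^2m(m+\delta)/w^2$, which has no zero in $\mathbb H$.

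The implicit function theorem now gives a local inverse, analytic in $(z,\tau)$. It agrees with $w$ near the approximating points, by continuity and local injectivity, and hence on an upper half-neighborhood of $(z_0,\tau)$. Finally, $\operatorname{Im}G_\tau=\operatorname{Im}G_0(w_*)/|y|^2<0$. $\square$

## C Risk Estimation (Proof of Theorem 1)

### C.1 The Limiting Risk

Write $U=\sum_js_ju_jv_j^\top$, with $\lambda_j=s_j^2$ and the singular vectors completed to orthonormal bases. Put

$$\alpha_j=u_j^\top Mu_j,\qquad\beta_j=u_j^\top MZv_j,\qquad e_j=v_j^\top Z^\top MZv_j.$$

A mixing rule with $\psi_j=1-\phi_j$ has

$$\frac Ln=\langle Z^\top MZ\rangle+\frac1n\sum_{j\le\min(d,q)}\big(\psi_j^2\lambda_j\alpha_j-2\psi_js_j\beta_j\big),\tag{10}$$

and $\langle Z^\top MZ\rangle\to\gamma c/b$.

At finite $n$, the functions $a,\beta,e$ are the Stieltjes transforms of the measures with weights $\alpha_j/n$, $s_j\beta_j/n$ and $e_j/n$ at $\lambda_j$. By Lemma 1, these measures converge vaguely in probability to deterministic limits. We have

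$$\|S\|^{-1}\le\alpha_j\le\|M\|,\qquad|\beta_j|\le\|M\|\|Z\|,\qquad e_j\le\|M\|\|Z\|^2.$$

So on $(0,\infty)$ the limits have $\mu$-densities $k$, $\sqrt\lambda\,\ell$ and $\varepsilon$, where $k,1/k,\ell,\varepsilon$ are bounded.

For a fixed filter $\psi(\lambda)=\sum_{l\le l_0}\theta_l(1+\lambda)^{-l}$, with $l\ge1$, the normalized sum in (10) converges in $L^1$ to

$$Q(\psi)=\int(\lambda k\psi^2-2\sqrt\lambda\,\ell\psi)\,d\mu.$$

These filters are dense in $L^2(\lambda\,d\mu)$, by the Weierstrass theorem applied to $(1+\lambda)\psi$. Hence $\inf Q=-\int\ell^2/k\,d\mu$, with minimizer $\psi^*=\ell/(\sqrt\lambda k)$.

**Lemma 3.** *We have $1-\psi^*=\phi^*$ as in (2), and $\int\ell^2/k\,d\mu=b^{-1}\int f(t)\,d\tilde\mu$.*

*Proof.* The limiting identities of Lemma 1 give

$$a=\frac g{bD},\qquad za-\beta=\frac1b-\frac1D,\qquad e+\tilde g=\tilde g\Big(\frac1b+\beta\Big)=\tilde g\Big(za+\frac1D\Big).$$

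Since $\mu$ is absolutely continuous, the densities are $\mu$-a.e. ratios of imaginary parts of boundary values.

Put $P=b+t$ and $\phi_0=1-\operatorname{Re}(g+\tilde g)$. As $\operatorname{Im}g=\operatorname{Im}\tilde g$, we have $1-\tilde g=\phi_0+\bar g$ and $D=P+\lambda\phi_0g$. Divide the imaginary parts of the first two identities by $\operatorname{Im}g$:

$$k=\frac P{b|D|^2},\qquad\lambda k-\sqrt\lambda\,\ell=\frac{\lambda\phi_0}{|D|^2}.$$

Thus $1-\psi^*=b\phi_0/P$, which is (2).

Next, $e+\tilde g-2\beta+za=1/b-(1-\tilde g)/D$. Its imaginary part gives

$$1+\varepsilon-2\sqrt\lambda\,\ell+\lambda k=\frac{P+\lambda\phi_0^2+2\lambda\phi_0\operatorname{Re}g}{|D|^2}.$$

Subtract $\lambda k(\phi^*)^2=b\lambda\phi_0^2/(P|D|^2)$ and use $P-b=\lambda|g|^2$. The result is

$$1+\varepsilon-\frac{\ell^2}k=\frac{|P+\lambda\phi_0g|^2}{P|D|^2}=\frac1P.\tag{11}$$

The measure with transform $e+\tilde g$ has total mass $\tilde\mu([0,\infty))/b$, because $\beta(z)\to0$ as $z\to-\infty$. If $\gamma>c$, its atom at zero has mass $\delta/D(0^-)=\delta/(b+t(0))$. Otherwise it has no atom there. Integrating (11) therefore gives

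$$\int\frac{\ell^2}k\,d\mu=\int\Big(\frac1b-\frac1P\Big)d\tilde\mu=\frac1b\int f(t)\,d\tilde\mu.\qquad\square$$

### C.2 The Data-Driven Estimator

The function $1/\hat a=b_n(b_n/g_n+z-z\tilde g_n)$ maps $\mathbb H$ to itself. Moreover, $\hat a$ has no pole on the negative axis and $z\hat a\to d/(nb_n)$ at infinity. So $\hat a$ is the Stieltjes transform of a positive measure $\hat\alpha$ on $[0,\infty)$ of bounded mass. The quadratic part of $\hat Q$ equals $\int\lambda\psi^2d\hat\alpha$, which proves convexity.

The variable $\hat\sigma^2$ is a normalized chi-square with $q(n-d)$ degrees of freedom, independent of $(X,\hat B)$. Using it in place of $\sigma^2$ changes $\hat a$ and $\hat\beta$ by $O(|\log\hat\sigma^2|)$ on $[-3/2,-1/2]$. It changes $\sqrt\lambda\,\psi$ by $O(K^3|\hat\sigma-1|)$ uniformly in $\lambda$, which is negligible in (10).

Let $a_n$ be the finite-$n$ function $a$. The function $z\mapsto\log\mathbb E|a_n(z)-\hat a(z)|$ is subharmonic and bounded above on the disc $|z+1|<1/2$. By Lemma 1, it is at most $C-\frac12\log n$ on the real diameter. The two-constants theorem gives $\mathbb E|a_n-\hat a|\le Cn^{-\eta}$ on $|z+1|\le1/4$, for some $\eta>0$. The same argument applies to $\beta$.

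By Cauchy's estimates, the first $2K$ Taylor coefficients have $L^1$ errors at most $C16^Kn^{-\eta}$. Hence $\hat Q$ approximates the normalized sum in (10) in $L^1$, uniformly over $\theta\in[-K,K]^K$ and over $W$.

Every fixed filter eventually belongs to this set. Comparing $\hat\theta$ with each fixed filter and using Lemma 3, we obtain along the subsequence of Appendix B

$$\limsup\frac1n\mathbb EL(\hat W_\star)\le\frac1b\Big(\gamma c-\int f(t)\,d\tilde\mu\Big).\tag{12}$$

This holds even if mass escapes. Under the hypothesis of Theorem 1, $\tilde\mu$ has mass $\gamma$, and the right side equals $\mathcal R$.

### C.3 No Mixing Rule Does Better

The weights of a mixing rule may oscillate from one eigenvalue to the next, and we must show that this does not help. We rotate pairs of singular vectors, using the generators of the eigenvector flow [26].

Let bars denote conditional expectation given $X$ and the eigenvalues. By (10) and Lemma 3, it suffices to prove

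$$\limsup\mathbb E\frac1n\sum_j\frac{\bar\beta_j^2}{\bar\alpha_j}\le\int\frac{\ell^2}k\,d\mu.\tag{13}$$

Conditionally, the singular frames have density proportional to $\exp(-n\|U-\Theta\|_F^2/2)$ with respect to Haar measure. Write $M_{ij}=u_i^\top Mu_j$, $Z_{ij}=u_i^\top Zv_j$ and $H_{ij}=u_i^\top MZv_j$.

Let $\partial$ generate the simultaneous rotation $\partial u_i=u_j$, $\partial u_j=-u_i$, $\partial v_i=v_j$, $\partial v_j=-v_i$. Then $\partial U=(s_i-s_j)(u_iv_j^\top+u_jv_i^\top)$. The log-density has derivative $-n(s_i-s_j)(Z_{ij}+Z_{ji})$, and

$$\partial M_{ij}=\alpha_j-\alpha_i,\qquad\partial(H_{ij}+H_{ji})=2(\beta_j-\beta_i)+(s_i-s_j)(\alpha_i+\alpha_j).$$

Integrate by parts on the orthogonal groups, divide by $|s_i-s_j|$, and sum with the Cauchy–Schwarz inequality. The Frobenius norms of $M,Z,MZ$ are $O(\sqrt n)$ in $L^2$. Thus, with $\Delta_{ij}=|\bar\alpha_i-\bar\alpha_j|+|\bar\beta_i-\bar\beta_j|$,

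$$\mathbb E\frac1{n^2}\sum_{i\ne j}\frac{\Delta_{ij}}{|s_i-s_j|}\le C.$$

Define

$$\omega(h)=\frac1{n^2h}\,\mathbb E\sum_{|s_i-s_j|\le h}\Delta_{ij}.$$

Then $\sum_{l\ge1}\omega(2^{-l})\le2C$. For any $J$, some $h=2^{-l}$ with $l\le J$ therefore satisfies $\omega(h)\le2C/J$. We may take $h$ constant along a further subsequence.

Fix an integer $s_{\max}$ and $\eta>0$, and divide $[0,s_{\max}]$ into cells of length $h$. Discard the indices with $s_j>s_{\max}$ and the cells holding fewer than $\eta hn$ indices. The expected number discarded, divided by $n$, is at most $\mu((s_{\max}^2,\infty))+\eta s_{\max}+o(1)$.

On the remaining cells, replace $(\bar\alpha_j,\bar\beta_j)$ by its cell average. The expected total change, divided by $n$, is at most $\omega(h)/\eta\le2C/(J\eta)$.

The map $(\alpha,\beta)\mapsto\beta^2/\alpha$ is locally Lipschitz for $\alpha>0$. The quantities $\bar\alpha_j$, $1/\bar\alpha_j$ and $|\bar\beta_j|$ are dominated, uniformly in $j$, by a variable with bounded moments of all orders. So the resulting error in (13) vanishes when $J\to\infty$, then $\eta\to0$, then $s_{\max}\to\infty$.

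Since $\mu$ has no atoms, the contribution of a cell, viewed as an interval $I$ of eigenvalues, has upper limit at most

$$\frac{(\int_I\ell\,d\mu)^2}{\int_Ik\,d\mu}\le\int_I\frac{\ell^2}k\,d\mu.$$

Cells with $\mu(I)=0$ contribute nothing. This proves (13). As $\hat W_\star$ is a mixing rule, (12) now gives (1).

Finally, let the features be Gaussian and the estimator affine-equivariant. Average it over $(X,Y)\mapsto(OX,OY)$ for orthogonal $O$. Then average over the residual Gram matrix, which is independent of $(S,\hat B)$ and has a known orthogonally invariant law. Both steps preserve equivariance and, by convexity, do not increase the risk.

The result has the form $S^{-1/2}F(U)$, with $F(O_1UO_2)=O_1F(U)O_2$. The sign changes that fix a diagonal $U$ force $F(U)$ to be diagonal. So the averaged estimator is a mixing rule. $\square$

## D The Rank Inequality (Proof of Theorem 3)

Let $G$ be the transform of a measure $\mu$ of mass $m>0$ on $[0,\infty)$. The function $1/(zG)$ maps $\mathbb H$ into its closure and is positive on the negative axis. It therefore has a representation

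$$\frac1{zG(z)}=\frac1m+\int_{[0,\infty)}\frac{d\Pi(\lambda)}{\lambda-z},\qquad\Pi\ge0.$$

The atom of $\Pi$ at zero has mass $1/|G(0^-)|$. If $\mu$ is absolutely continuous, then $d\Pi\ge d\mu/(\lambda|G|^2)$ on $(0,\infty)$. An upper bound on $\Pi$ is thus a lower bound on a harmonic mean of $\lambda|G|^2$.

**Lemma 4.** *If $\mu(\{z_0\})=0$ and $p=\mu([0,z_0])>0$, then*

$$\frac1m+\int_{(z_0,\infty)}\frac{d\Pi(\lambda)}\lambda\le\frac1p.$$

*Proof.* Under weak approximation of $\mu$ with fixed mass, $\Pi$ converges vaguely and the left side is lower semicontinuous. So we may assume that $\mu$ has atoms $0<x_1<\dots<x_N$, with $x_k\le z_0<x_{k+1}$. The case $k=N$ is trivial. The zeros of $G$ satisfy $x_j<y_j<x_{j+1}$.

Take a circle centered at zero with radius in $(x_k,y_k)$. The mean of $zG$ on it is $p$. The mean of $1/(zG)$ is at least the left side of the claim. Factor $zG=CF_-F_+$, where $C>0$ and

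$$F_-=\frac{z\prod_{j<k}(z-y_j)}{\prod_{j\le k}(z-x_j)},\qquad F_+=\prod_{j=k}^{N-1}\frac{1-z/y_j}{1-z/x_{j+1}}.$$

By interlacing, $F_\pm$ have positive residues and $1/F_\pm$ have negative residues. Expand $F_-^{\pm1}$ in powers of $1/z$ and $F_+^{\pm1}$ in powers of $z$. All constant terms equal $1$. The other coefficients are nonnegative for $F_-$ and $1/F_+$, and nonpositive for $F_+$ and $1/F_-$.

Hence the means of $F_-F_+$ and of its reciprocal are both at most $1$. Both are positive, so the means of $zG$ and $1/(zG)$ have product at most $1$. $\square$

**Lemma 5.** *Let $\mu=\mu_1$ solve (5). If $0<p<\nu(\{0\})$ and $\mu([0,z_0])=p$, then*

$$\Pi([0,z_0])\le1+\delta/p.$$

*Proof.* Define $z_0(\tau)$ by $\mu_\tau([0,z_0(\tau)])=p$. By Lemma 2(ii), it is unique and smooth for $\tau>0$. Let $\Pi_\tau$ correspond to $\mu_\tau$, and put $V(\tau)=\Pi_\tau([0,z_0(\tau)])$. Drop the subscript from $G_\tau$. If $\mathcal C$ is the upper semicircle from $-z_0$ to $z_0$, then

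$$\pi p=-\operatorname{Im}\int_{\mathcal C}G\,dz,\qquad\pi V=\operatorname{Im}\int_{\mathcal C}\frac{dz}{zG}.$$

Differentiating the first identity with (6) gives $\dot z_0=2z_0\operatorname{Re}G(z_0)+\delta$. Equation (6) also gives

$$\partial_\tau\Big(\frac1{zG}\Big)dz=d\log(zG^2)-\delta\,d\Big(\frac1{zG}\Big)-\delta\frac{dz}{z^2G}.$$

Write $G(z_0)=|G|e^{-i\varphi}$ with $0<\varphi<\pi$. The contributions to $\pi\dot V$ are as follows.

- The moving endpoint contributes $\sin2\varphi+\delta\operatorname{Im}(1/(z_0G(z_0)))$.
- The first differential contributes $\pi-2\varphi$.
- The second contributes $-\delta\operatorname{Im}(1/(z_0G(z_0)))$.
- The third contributes $\pi\delta$ times the mean of $1/(zG)$ on $|z|=z_0$.

That mean is the left side of Lemma 4. Therefore

$$\dot V=1-\frac{2\varphi-\sin2\varphi}\pi+\delta\Big(\frac1m+\int_{(z_0,\infty)}\frac{d\Pi_\tau}\lambda\Big)\le1+\frac\delta p.$$

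As $\tau\to0$, we have $z_0\to0$, because $\mu_\tau\to\nu$ and $\nu(\{0\})>p$. At $z=-z_0$ we have $zG\ge p/2$, so the representation of $1/(zG)$ gives $V\le4z_0/p\to0$. Integrating over $(0,1]$ proves the lemma. $\square$

*Proof of Theorem 3.* Let $\kappa=\min(c,\gamma)-\rho$. There is nothing to prove if $\kappa=0$. Otherwise, the rank hypothesis gives $\nu(\{0\})\ge\kappa$. Fix $0<p<\kappa$, with $z_0$ as in Lemma 5.

*Case $\gamma\ge c$.* Here $g=G$, and $\tilde\mu$ is $\mu$ plus an atom of mass $\delta$ at zero. Thus $\tilde\mu([0,z_0])=p+\delta$, and

$$\int_{[0,z_0]}\frac{d\tilde\mu}t\le\Pi([0,z_0])\le\frac{p+\delta}p.$$

The function $f(t)$ is convex and decreasing in $1/t$. Jensen's inequality gives $\int f(t)\,d\tilde\mu\ge(p+\delta)f(p)$. Now let $p\uparrow\kappa$.

*Case $c>\gamma$.* Here $\tilde\mu=\mu$ and $g=G+\delta/z$. So

$$t=t_0+\delta\zeta,\qquad t_0=\lambda|G|^2,\qquad\zeta=2\operatorname{Re}G+\delta/\lambda.$$

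By (5), $wG_0(w)=G\,(z(1-G)-\delta)$. We use this identity twice.

First, its left side has nonpositive imaginary part on $\mathbb H$. On the positive axis, the right side has imaginary part $\lambda(1-\zeta)\operatorname{Im}G$. Hence $\zeta\le1$ almost everywhere for $\mu$.

Second, its left side is at least $\kappa$ for $z<0$. Letting $z\uparrow0$ gives $\chi:=\delta|G(0^-)|\ge\kappa$.

The density of $\mu$ is bounded, by Lemma 2. Antisymmetry of the Hilbert transform then gives $\int\operatorname{Re}G\,d\mu=0$, so $\int\zeta\,d\mu=\chi$.

Define

$$F(u)=f(u+\delta)-f(\delta)=\frac b{b+\delta}\cdot\frac u{b+\delta+u}.$$

This function is convex and decreasing in $1/u$, and $0\le F'\le1/(b+\delta)$. Since $t\ge0$ and $\zeta\le1$,

$$f(t_0+\delta)-f(t)=\frac{b\delta(1-\zeta)}{(b+t)(b+t_0+\delta)}\le f(\delta)(1-\zeta).$$

Integrating gives

$$\int f(t)\,d\mu\ge\int F(t_0)\,d\mu+\chi f(\delta).\tag{14}$$

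The atom of $\Pi$ at zero is $\delta/\chi$, so Lemma 5 yields

$$\int_{(0,z_0]}\frac{d\mu}{t_0}\le J:=1+\frac{\delta(\chi-p)}{p\chi}.$$

By Jensen's inequality and the bound on $F'$,

$$\int F(t_0)\,d\mu\ge pF(p/J)\ge pF(p)-\frac{p^2(J-1)}{b+\delta}\ge pF(p)-(\chi-p)f(\delta).$$

Substituting in (14) gives $\int f(t)\,d\mu\ge pf(p+\delta)$. Letting $p\uparrow\kappa$ completes the proof. $\square$

## E The Minimax Risk (Proof of Theorem 2)

**Upper bound.** Take any sequence of matrices $W$. Pass to a subsequence as in Appendix B along which $\operatorname{rank}(W)/n\to\rho$. By (12) and Theorem 3,

$$\limsup\frac1n\mathbb EL(\hat W_\star)\le\frac1{1-c}\Big(\gamma c-\frac{(\gamma-\rho)(c-\rho)}{1-\rho}\Big)=\frac{\rho c}{1-c}+\frac{\rho(\gamma-\rho)}{1-\rho}.$$

This is the limit of $R^*/n$. The sequence was arbitrary, so (b) follows.

**Lower bound.** Consider the rank-$r$ matrices

$$W=\begin{pmatrix}sI_r+H_{11}&H_{12}\\H_{21}&H_{21}(sI_r+H_{11})^{-1}H_{12}\end{pmatrix},$$

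where $H=(H_{11},H_{12},H_{21})$ has independent $\mathcal N(0,v)$ entries. The loss is at least the squared error in estimating $H$.

Subtract the known contribution of $sI_r$ from $Y$ and let $s\to\infty$. The lower right block tends to zero almost surely. So the joint law of $H$ and the data converges in total variation to that of a linear model. In this model, $r$ outputs depend on all of $X$, and the other $q-r$ depend on its first $r$ columns $X_1$.

Projecting $H$ and its estimate onto a large ball does not increase the loss and makes it bounded. The lower limit of the Bayes risk is therefore at least the Bayes risk of the linear model, namely

$$r\,\mathbb E\operatorname{tr}(X^\top X+v^{-1}I)^{-1}+(q-r)\,\mathbb E\operatorname{tr}(X_1^\top X_1+v^{-1}I)^{-1}.$$

Let $v\to\infty$. For Gaussian features, the two expectations become $d/(n-d-1)$ and $r/(n-r-1)$. In general they have these values up to $o(1)$, uniformly in $r$, by (3) with $u=0$ and $W$ a coordinate embedding. This proves (a). $\square$

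**The bound in Section 4.3.** At $W=0$ with Gaussian features, $U=Z$ is independent of $S$, and $\mathbb EM=nI/(n-d-1)$. The risk of reduced-rank regression is therefore $\frac n{n-d-1}\mathbb E\sum_{j\le r}\lambda_j$. This sum is at least the squared norm of $Z$ projected onto the span of its first $r$ rows. That squared norm has mean $(rq+(d-r)r)/n$, which gives the claim.

## F Limitations

The error term in Theorem 2 is additive, so the theorem identifies the sharp constant only when $r$ is proportional to $n$. The minimax statement concerns all estimators. The instance-wise statement of Theorem 1 concerns mixing rules and equivariant estimators, and ridge regression may do better on particular instances.

The tasks must share their design, with $d/n\to c<1$, and the noise must be Gaussian and isotropic. The dependence created by overlapping forecasting windows is not covered. The slowly growing choice of $K$ serves the proof, and we have not studied its finite-sample performance.
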